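\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\BB{\mathbb{B}}
\def\KK{\mathbb{K}}
\def\RR{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cT{\mathcal{T}}
\def\cW{\mathcal{W}}
\def\dd{\,{\rm d}}
\def\1{\mathbf{1}}
\def\qed{\hfill$\square$}

\begin{document}

\title{On Optimal Good Sets in the Non Asymptotic Expansion of the
Multidimensional MME for Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multidimensional parameter of an inhomogeneous Poisson process is estimated
by the method of moments. For every sample size and every large enough $x$, a
good set for the stochastic expansion of the estimator is constructed from the
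intensity function. Its complement has probability at most $e^{-x+o(x)}$, and
the same set serves all orders of the expansion. The size of the remainder on
this set is shown to be the best possible, up to a factor $1+o(1)$ and a Taylor
term of higher order. The errors $o(\cdot)$ are explicit and depend neither on
the sample size nor on the intensity. Only the first moment, which defines the
estimator, is required. In the examples the optimal set can be non convex, and
it can improve on every ball by a power of the sample size.
\end{abstract}

\noindent MSC 2020 Classification: 62M05, 62F12, 60E15, 60F10.

\noindent {\sl Key words: Poisson process, method of moments, stochastic
expansion, good sets, lower bounds, polynomial depth.}

\section{Introduction}

Let $\bar\vartheta_n$ be an estimator of a parameter $\vartheta_0\in\RR^d$ built
from $n$ independent observations. In regular models its error is of order
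$n^{-1/2}$ and is approximately Gaussian. A finer description is given by a
{\it stochastic expansion}
\begin{equation}\label{1}
\bar\vartheta_n-\vartheta_0=n^{-1/2}\xi_{n,1}+\ldots+n^{-k/2}\xi_{n,k}
+\mbox{remainder}.
\end{equation}
To use \eqref{1} for a given $n$ one needs two numbers: a bound for the
remainder, and the probability that this bound fails.

For i.i.d.\ observations such expansions were obtained, among others, in
\cite{Ch73} and \cite{BG78}. Burnashev \cite{Bu77}, \cite{Bu82} introduced the
{\it method of good sets}, in which the remainder is bounded on an explicit
event and the complement of this event is estimated for all $n$. Applications to
Poisson processes can be found in \cite{Ku98}.

The method of moments estimator (MME) $\check\vartheta_n$ for Poisson processes
was introduced in \cite{DGK18}. It is defined by a weight function $g$, and it
is a function of one normalized stochastic integral $\eta_n$. Chernoyarov,
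Dabye, Diop and Kutoyants \cite[Theorem 1]{CDDK20} proved the following result.
Suppose that $d=1$, that the moment function has $k+2$ bounded derivatives and
a first derivative separated from zero, and that $g$ has bounded moments of all
orders. Then on a good set $\BB$
\begin{equation}\label{2}
\Bigl|\check\vartheta_n-\vartheta_0-\sum_{l=1}^k\psi_l(\eta_n)\,n^{-l/2}\Bigr|
\le n^{-\frac k2-\frac14},\qquad\mbox{and}\qquad
\Pb_{\vartheta_0}(\BB^c)\le\frac{C}{n^Q}
\end{equation}
for every $Q>0$, uniformly on compacts. Here $\psi_l$ is a homogeneous
polynomial of degree $l$. The set $\BB$ is obtained by bounding $|\eta_n|$. The
optimality of \eqref{2} is not studied in \cite{CDDK20}, and the vector case is
mentioned there as a possible generalization.

If $d=1$ and $\psi_{k+1}\ne0$, the remainder is locally comparable with a power
of $|\eta_n|$, and optimality is a question about the tails of a real sum. For
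arbitrary i.i.d.\ summands Hahn and Klass \cite{HK97} constructed a function $F$
such that the tail lies between $cF^2$ and $2F$. Quantiles of sums are known up
to constant factors \cite{HM01}, \cite{KN07}. For Weibull type tails the exact
exponent comes from a competition between the Gaussian part and one large
summand \cite{Na69}, \cite{BKLP20}.

If $d\ge2$, the problem is of a different kind. The remainder can vanish on
curves or surfaces, and the region where it is small is in general not convex.
One has to study the tails of a {\it polynomial} in a random vector. Two-sided
estimates for polynomials, up to constant factors and free of the dimension, are
known for Gaussian variables \cite{La06} and for certain classes with
log-concave or log-convex tails \cite{AL12}, \cite{KL15}. Exact exponents are
available when the underlying statistic satisfies a large or moderate deviation
principle \cite{GZ11}, or under bounds on cumulants \cite{ST23}. We know of no
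result of this kind without assumptions on the distribution.

The goal of this work is to find the best remainder that corresponds to a
prescribed probability of failure, in any dimension and for any integrable $g$.
In Theorem \ref{T1} we construct a compact set $\cD_n(x)\subset\RR^d$ which
contains $n^{-1/2}\eta_n$ outside an event of probability $e^{-x+o(x)}$. We then
show that the maximum of the Taylor remainder over $\cD_n(x)$ is almost reached
with probability at least $e^{-x-o(x)}$. The main new tool is a cost of a single
jump, defined through polynomials, together with two distribution-free
properties of this cost (Lemma \ref{L1}). In Section 4 we deduce \eqref{2} for
every $d$ from $k+1$ derivatives and $2Q+2$ moments, and we calculate the exact
exponents in several models.

\section{Method of Moments Estimator}

We observe independent Poisson processes $X_1,\ldots,X_n$ on an interval
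$\cT\subset\RR$ with intensity function $\lambda(\vartheta,t)$. The parameter
belongs to a bounded open set $\Theta\subset\RR^d$. For a function
$g:\cT\to\RR^d$ put
\[
m(\vartheta)=\int_\cT g(t)\lambda(\vartheta,t)\dd t,\qquad
\bar m_n=\frac1n\sum_{j=1}^n\int_\cT g(t)\dd X_j(t).
\]
We fix an integer $r\ge1$ and use the following conditions $\mathcal M$.
\begin{description}
\item[$\mathcal M_1.$] {\it The integrals
$\int_\cT|g(t)|\lambda(\vartheta,t)\dd t$, $\vartheta\in\Theta$, are finite, and
$m(\cdot)$ extends to a continuous one-to-one function on the closure
$\bar\Theta$.}
\item[$\mathcal M_2.$] {\it In $\Theta$ the function $m(\cdot)$ is $r+1$ times
continuously differentiable, and its Jacobian matrix is non degenerate.}
\end{description}
The MME $\check\vartheta_n$ is a measurable point of minimum of
$|m(\vartheta)-\bar m_n|$ over $\bar\Theta$. If $\bar m_n\in m(\Theta)$, then
$\check\vartheta_n=G(\bar m_n)$, where $G=m^{-1}$.

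Let $\vartheta_0$ be the true value. We write $\Pb=\Pb_{\vartheta_0}$,
$m_0=m(\vartheta_0)$ and
\[
U_n=\bar m_n-m_0,\qquad \eta_n=\sqrt n\,U_n,\qquad
\psi_l(u)=\frac1{l!}\,G^{(l)}(m_0)[u,\ldots,u].
\]
For $1\le k\le r$ the Taylor remainder and the error of the expansion are
\[
R_k(u)=G(m_0+u)-\vartheta_0-\sum_{l=1}^k\psi_l(u),\qquad
\Delta_{n,k}=\Bigl|\check\vartheta_n-\vartheta_0
-\sum_{l=1}^k\psi_l(\eta_n)\,n^{-l/2}\Bigr|.
\]
Fix a compact $\KK\subset\Theta$. By the inverse function theorem there are
constants $\delta_0>0$ and $C_k\ge0$ such that, for $\vartheta_0\in\KK$ and
$|u|\le\delta_0$,
\begin{equation}\label{3}
m_0+u\in m(\Theta),\qquad |R_k(u)|\le C_k|u|^{k+1},\quad k=1,\ldots,r.
\end{equation}
In particular, $\Delta_{n,k}=|R_k(U_n)|$ whenever $|U_n|\le\delta_0$.

We shall return to the following three models in Section 4.

{\bf Example 1} \cite{CDDK20}. Let
$\lambda(\vartheta,t)=2\sin(2\pi t+\vartheta)+3$ on $[0,1]$, where
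$\bar\Theta\subset(0,\pi/2)$, and let $g(t)=\cos(2\pi t)$. Then
$G(y)=\arcsin y$.

{\bf Example 2} \cite{DGK18}. Let
$\lambda(\vartheta,t)=\vartheta_1^{\vartheta_2}t^{\vartheta_2-1}
e^{-\vartheta_1t}/\Gamma(\vartheta_2)$ for $t>0$, where
$\bar\Theta\subset(0,\infty)^2$, and let $g(t)=(t,t^2)$. Then
$G(y)=(y_1,y_1^2)/(y_2-y_1^2)$.

{\bf Example 3.} Let $\cT=\RR$ and $\Theta=(1,2)^2$. Take a known bounded
function $\varphi>0$ with $\int_0^\infty t\varphi(t)\dd t=1$, and put
\[
\lambda(\vartheta,t)=\vartheta_1\varphi(t)\1_{\{t>0\}}
+\frac{\vartheta_2}{\vartheta_1}\,\varphi(-t)\1_{\{t<0\}},\qquad
g(t)=(t_+,t_-).
\]
Then $G(y)=(y_1,y_1y_2)$ and $|R_1(u)|=|u_1u_2|$. This remainder vanishes on
both axes, so the norm of $U_n$ does not determine its size.

\section{Stochastic expansion}

Let $\mu$ be the image of the measure $n\lambda(\vartheta_0,t)\dd t$ under the
map $t\mapsto g(t)/n$, with the mass at the origin removed. The non zero values
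of $g(t)/n$ at the events of $X_1,\ldots,X_n$ form a Poisson point process $\Pi$
with mean measure $\mu$. We call its points {\it jumps}. Thus
\[
U_n=\sum_{v\in\Pi}v-m_0,\qquad m_0=\int v\dd\mu,\qquad \int|v|\dd\mu<\infty.
\]
For a large number $x$ put
\[
q=1-\frac1x,\quad L=x^{1/4},\quad N=x^{4d},\quad
\omega(x)=12d\,x^{3/4}\ln x,\quad \varepsilon(x)=20d\,r^2x^{-1/8}.
\]
We define the {\it polynomial depth} and the {\it cost} of a point $y\in\RR^d$ by
\begin{equation}\label{4}
D(y)=\inf_{\deg P\le x}\mu\bigl\{v:\ |P(v)|\ge q|P(y)|\bigr\},\qquad
c(y)=\max\{L,\,-\ln D(y)\},
\end{equation}
where $P$ runs over real polynomials on $\RR^d$. This is a polynomial analogue
of Tukey's halfspace depth \cite{Tu75}. The sets $\{D<t\}$ are projections of
Borel sets, so $D$ is $\mu$-measurable. The choice $P(v)=\langle y,v\rangle$ gives
\begin{equation}\label{5}
e^{-c(y)}\le D(y)\le\mu\{v:\ |v|\ge|y|/2\}.
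\end{equation}
Hence the sets $\{c\le t\}$ are bounded. In particular, the set of
{\it ordinary} jumps
\[
\cA=\{y:\ D(y)\ge e^{-L}\}=\{y:\ c(y)=L\}
\]
is bounded.

The ordinary jumps are treated together, by a change of intensity. Let
$\Phi(f)=f\ln f-f+1$. For measurable $f\ge0$ and for $\kappa\ge0$ put
\[
H(f)=\int_\cA\Phi(f)\dd\mu,\qquad z(f)=\int_\cA vf(v)\dd\mu-m_0,\qquad
\cC_\kappa=\overline{\{z(f):\ H(f)\le\kappa\}}.
\]
The sets $\cC_\kappa$ are convex and increase with $\kappa$. They are compact,
as is seen by taking $a=|v|$ in Young's inequality
\begin{equation}\label{6}
af\le\Phi(f)+e^a-1,\qquad f\ge0,\quad a\in\RR.
\end{equation}
Sums and differences of sets are understood in the sense of Minkowski. Put
$\cW=x^{-1}(\cC_1-\cC_1)$ and
\begin{equation}\label{7}
\cD_n(x)=\mbox{closure of}\ \bigcup\,
\bigl(y_1+\ldots+y_j+\cC_\kappa+\cW\bigr),
\end{equation}
where the union is over all $j\ge0$, $\kappa\ge0$ and $y_1,\ldots,y_j\in\RR^d$
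such that
\[
\kappa+c(y_1)+\ldots+c(y_j)\le x.
\]
Apart from the small margin $\cW$, this set consists of the deviations which can
be produced at total cost $x$. Since $j\le x/L$, it is compact. It depends only
on $\mu$ and $x$. Finally, denote
\[
\delta_n(x)=\max_{u\in\cD_n(x)}|u|,\qquad
\rho_{n,k}(x)=\max_{u\in\cD_n(x)}|R_k(u)|,\qquad
\BB=\{U_n\in\cD_n(x)\}.
\]

\begin{theorem}\label{T1}
There is a number $x_0$, depending only on $d$, such that under the conditions
$\mathcal M$ the following holds for all $n\ge1$, $x\ge x_0$, $1\le k\le r$ and
$\vartheta_0\in\KK$.

{\rm(a)} If $\delta_n(x)\le\delta_0$, then
\begin{equation}\label{8}
\check\vartheta_n=\vartheta_0+\Bigl\{\sum_{l=1}^k\psi_l(\eta_n)\,n^{-l/2}
+\xi_n\,\rho_{n,k}(x)\Bigr\}\1_{\BB}+\phi_n\1_{\BB^c},
\end{equation}
where $|\xi_n|\le1$, $\vartheta_0+\phi_n\in\bar\Theta$ and
\begin{equation}\label{9}
\Pb(\BB^c)\le e^{-x+\omega(x)}.
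\end{equation}

{\rm(b)} If $\delta=\max\{\delta_n(x),\,\delta_n(x+4\omega(x))\}\le\delta_0$, then
\begin{equation}\label{10}
\Pb\Bigl(\Delta_{n,k}\ge\bigl(1-\varepsilon(x)\bigr)\rho_{n,k}(x)
-2C_r\delta^{r+1}\Bigr)\ge\frac12\,e^{-x-\omega(x)}.
\end{equation}
\end{theorem}

By \eqref{10}, on every event whose complement has probability less than
$\frac12e^{-x-\omega(x)}$ the remainder reaches the value
$(1-\varepsilon(x))\rho_{n,k}(x)-2C_r\delta^{r+1}$. In this sense no other choice
of a good set improves \eqref{8}, \eqref{9}. The term $2C_r\delta^{r+1}$ is
absent if $G$ is a polynomial of degree at most $r$. If $m$ is infinitely
differentiable and $\delta\le n^{-a}$ for some $a>0$, this term can be made
smaller than any given power of $n$ by the choice of $r$.

{\bf Proof.} We first establish two properties of the depth, and then prove the
upper and the lower bound. The separation of rare jumps, with exponential bounds
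for the remaining ones, is classical \cite{FN71}, \cite{HK97}. The number $x_0$
is taken so large that all numerical inequalities used below hold for
$x\ge x_0$. This restricts it only in terms of $d$.

\subsection{Properties of the depth}

The first property says that few points have small depth. The second says that a
part of $\mu$ with small mass accounts for the depth, for all polynomials at
once.

\begin{lemma}\label{L1}
Let $t>0$.

{\rm(i)} We have $\mu\{D<t\}\le Nt$.

{\rm(ii)} There is a measure $\mu_t\le\mu$ of total mass at most $Nt$ such that
\[
\mu_t\bigl\{v:\ |P(v)|\ge q^2|P(y)|\bigr\}\ge t/2
\]
for all points $y$ with $D(y)\ge t$ and all polynomials $P$ of degree at most $x$.
\end{lemma}

The proof uses two known devices. The first is the choice of a basis with nearly
maximal determinant, as for Fekete points or barycentric spanners \cite{AK08}.
The second is the passage to a high power, which turns a dimensional factor into
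a factor close to one; see, e.g., \cite{Ba14}. Related bounds for finite point
sets appear in the theory of coresets \cite{VX12}.

{\bf Proof.} Every bounded subset $F$ of a linear space of dimension at most $N$
contains at most $N$ elements through which all elements of $F$ are expressed
linearly with coefficients in $[-2,2]$. Indeed, choose in $F$ a basis of its
span whose determinant, in absolute value, exceeds one half of the supremum, and
apply Cramer's rule. We call these elements a {\it spanner} of $F$.

Let $V$ be the space of polynomials of degree at most $x^3$, and let
$\nu=\lfloor x^2\rfloor$. Then $P^\nu\in V$ if $\deg P\le x$, and
\begin{equation}\label{11}
\dim V\le(x^3+1)^d\le N,\qquad (2N)^{-1/\nu}\ge1-\frac{\ln(2N)}{\nu}\ge q.
\end{equation}

(i) We can suppose that $\mu(\RR^d)\ge t$. Then for each $y$ with $D(y)<t$ there
is a polynomial $P_y$ of degree at most $x$ such that
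\[
P_y(y)=1,\qquad \mu\{|P_y|\ge q\}<t.
\]
Let $E_M$ be the set of those $y$ for which the coefficients of $P_y$ are bounded
by $M$. Let $\{P_{y_i}^\nu\}$ be a spanner of the family
$\{P_y^\nu:\ y\in E_M\}$. For $y\in E_M$ we express $P_y^\nu$ through the spanner
and evaluate at $y$. This gives $1\le2N\max_i|P_{y_i}(y)|^\nu$. By \eqref{11},
the set $E_M$ is covered by the sets $\{|P_{y_i}|\ge q\}$, so its outer measure
is at most $Nt$. Now let $M\to\infty$.

(ii) Take an auxiliary Poisson process $\Pi'$ with mean measure $\mu/t$. Its
points form a bounded countable set almost surely. Hence the evaluations at these
points form a bounded subset of the dual space $V^*$. Let $\Pi''\subset\Pi'$
correspond to a spanner of this subset. To make the choice measurable, enumerate
the points and take the first suitable tuple. Put
\[
\mu_t(E)=t\,\Ex\,\#(\Pi''\cap E).
\]
Then $\mu_t\le\mu$ and $\mu_t(\RR^d)\le Nt$. Suppose that $D(y)\ge t$ and
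$\deg P\le x$. With probability at least $1-e^{-1}>1/2$ the process $\Pi'$ has a
point $v$ with $|P(v)|\ge q|P(y)|$. Since
$|P(v)|^\nu\le2N\max_{\Pi''}|P|^\nu$, the set $\Pi''$ then has a point at which
$|P|\ge q^2|P(y)|$. \qed

In particular, $\mu(\cA^c)\le Ne^{-L}\le1$.

\subsection{Probability of the good set}

\begin{lemma}\label{L2}
We have $\Pb(U_n\notin\cD_n(x))\le e^{-x+\omega(x)}$.
\end{lemma}

{\bf Proof.} Consider the independent random variables
\[
Z=\sum_{v\in\Pi\cap\cA}v-m_0,\qquad S=\sum_{v\in\Pi\setminus\cA}c(v).
\]
For every linear functional $\ell$ and every $\kappa>0$,
\begin{equation}\label{12}
\Pb\bigl(\ell(Z)>\max\nolimits_{\cC_\kappa}\ell\bigr)\le e^{-\kappa}.
\end{equation}
To see this, put $f_\theta=e^{\theta\ell}$ for $\theta\ge0$. The exponential
Chebyshev inequality gives
$\Pb(\ell(Z)\ge\ell(z(f_\theta)))\le e^{-H(f_\theta)}$. The function
$H(f_\theta)$ is continuous in $\theta$ and vanishes at zero. If it takes the
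value $\kappa$, we obtain \eqref{12}. Otherwise it stays below $\kappa$, which
forces $\ell\le0$ almost everywhere on $\cA$. In this case
$\ell(Z)\le-\ell(m_0)=\lim_{\theta\to\infty}\ell(z(f_\theta))$, and the
probability in \eqref{12} is zero.

Let $E$ be the span of $\cC_x-\cC_x$, with the norm $\|\cdot\|$ whose unit ball
is $\cC_x-\cC_x$. If $\ell$ vanishes on $E$, then the choice $f=1+\theta\ell$
with small $\theta$ shows that $\int_\cA\ell^2\dd\mu=0$. Therefore $Z\in z(1)+E$
almost surely. By convexity $H(1+(f-1)/x)\le H(f)/x$, so $\cW$ contains the ball
of radius $x^{-2}$ in $E$.

Choose an $x^{-2}/2$-net in the unit sphere of $E^*$ with at most $(5x^2)^d$
elements. Let $0\le\kappa\le x$, and suppose that a point $z\in z(1)+E$ is at
distance $a>x^{-2}$ from $\cC_\kappa$. By the separation theorem there is a
functional $\ell$ of norm one with $\ell(z-p)\ge a$ for all $p\in\cC_\kappa$.
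Also $\|z-p\|\le a+1$ for these $p$. The nearest element $\ell'$ of the net
therefore satisfies
\[
\ell'(z-p)\ge a-\frac{a+1}{2x^2}>0,\qquad p\in\cC_\kappa.
\]
Together with \eqref{12} this gives
\begin{equation}\label{13}
\Pb(Z\notin\cC_\kappa+\cW)\le(5x^2)^de^{-\kappa},\qquad 0\le\kappa\le x.
\end{equation}

If $S\le x$ and $Z\in\cC_{x-S}+\cW$, then $U_n\in\cD_n(x)$. Put
$\tau=L^{-1}\ln(Nx)\in(1/x,1)$. Conditioning on $S$ and using \eqref{13}, we get
\[
\Pb(U_n\notin\cD_n(x))\le(5x^2)^d\,\Ex\min\{1,e^{S-x}\}
\le(5x^2)^de^{-(1-\tau)x}\,\Ex e^{(1-\tau)S}.
\]
The function $t^{\tau-1}\1_{\{t<e^{-L}\}}$ is non increasing. Hence, by Lemma
\ref{L1}(i),
\[
\ln\Ex e^{(1-\tau)S}\le\int_{\{D<e^{-L}\}}D^{\tau-1}\dd\mu
\le N\int_0^{e^{-L}}t^{\tau-1}\dd t=\frac1{x\tau}\le1.
\]
It remains to note that $\tau x=(4d+1)x^{3/4}\ln x$, so that
$\tau x+d\ln(5x^2)+1\le\omega(x)$. \qed

\subsection{Lower bound for polynomials}

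\begin{lemma}\label{L3}
For every real polynomial $P$ of degree at most $r$,
\[
\Pb\Bigl(|P(U_n)|\ge\bigl(1-\varepsilon(x)\bigr)\max_{\cD_n(x)}|P|\Bigr)
\ge e^{-x-\omega(x)}.
\]
\end{lemma}

{\bf Proof.} We can suppose that $\varepsilon(x)<1$, and then $r\le x$. Choose a
point
\[
u\in y_1+\ldots+y_j+\cC_\kappa+\cW,\qquad \kappa+\sum_{i\le j}c(y_i)\le x,
\]
with $|P(u)|\ge q\max_{\cD_n(x)}|P|$.

{\it Step 1: a point near which $|P|$ stays large.} Put $T=x^{1/2}$ and
\[
\cG=y_1+\ldots+y_j+\cC_{\kappa+T}+T\,\overline{\rm conv}\,(\cA\cup\{0\}),\qquad
M=\max_\cG|P|=|P(p^*)|,
\]
where $p^*\in\cG$. The set $\cG$ is compact and convex. In this proof
$\|\cdot\|$ denotes the norm on the span of $\cA$ with unit ball $\cG-\cG$.
Outside this span we put $\|\cdot\|=\infty$. Note that $\|y\|\le1/T$ for
$y\in\cA$ and $\|w\|\le1/x$ for $w\in\cW$.

By A.~A.~Markov's inequality, a polynomial $\pi$ of degree at most $r$ satisfies
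$\max_{[0,1]}|\pi'|\le2r^2\max_{[0,1]}|\pi|$. Let $p,p',p''\in\cG$. Applying this
inequality on the segments $[p,p']$ and $[p,p'']$, we see that the derivative of
$P$ at $p$ along the vector $p'-p''$ is bounded by $4r^2M$. By iteration, the
derivative of order $l$ is bounded on $\cG$ by $(4r^2)^lM$. Taylor's formula
gives, for $p\in\cG$ and $4r^2\|w\|\le1$,
\begin{equation}\label{14}
|P(p+w)-P(p)|\le\bigl(e^{4r^2\|w\|}-1\bigr)M\le8r^2\|w\|\,M.
\end{equation}
Since $u\in\cG+\cW$, it follows that
\begin{equation}\label{15}
q\max_{\cD_n(x)}|P|\le(1+8r^2/x)\,M.
\end{equation}

By Carath\'eodory's theorem, $p^*$ is within distance $1/T$ of a point
\[
y_1+\ldots+y_j+z(f)+\sum_l\alpha_lw_l .
\]
Here $H(f)\le\kappa+T$, the last sum has at most $d+1$ terms, $w_l\in\cA$,
$\alpha_l\ge0$ and $\sum\alpha_l\le T$. Append $\lfloor\alpha_l\rfloor$ copies of
each $w_l$ to the list $y_1,\ldots,y_j$. The new list $y_1,\ldots,y_J$ satisfies
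\begin{equation}\label{16}
J\le2x^{3/4},\qquad \sum_{i\le J}c(y_i)\le x-\kappa+x^{3/4},\qquad
\Bigl\|z(f)+\sum_{i\le J}y_i-p^*\Bigr\|\le\frac{d+2}T.
\end{equation}

{\it Step 2: splitting of the process.} Put $t_i=e^{-c(y_i)}$. Then
$t_i\le\min\{1,D(y_i)\}$. With the measures of Lemma \ref{L1}(ii), let
\[
\mu^{(i)}=\frac{\mu_{t_i}}{JN},\qquad i=1,\ldots,J.
\]
Then $\sum_i\mu^{(i)}=\chi\mu$, where $0\le\chi\le1/N$ and $\int\chi\dd\mu\le1$.
If $J=0$, we put $\chi=0$. We represent $\Pi$ as the superposition of independent
Poisson processes $\Pi_0,\Pi_1,\ldots,\Pi_J$ with mean measures
$(1-\chi)\mu,\mu^{(1)},\ldots,\mu^{(J)}$. Put
\[
Z_0=\sum_{v\in\Pi_0}v-m_0,\qquad
\mathbb A=\bigl\{\|Z_0-z(f)\|\le\sqrt2\,d\,x^{-1/8}\bigr\}.
\]
By \eqref{16}, on $\mathbb A$ the point $Z_0+\sum_{i\le J}y_i$ is within distance
$2dx^{-1/8}$ of $p^*$. Hence \eqref{14} gives
\begin{equation}\label{17}
\Bigl|P\Bigl(Z_0+\sum_{i\le J}y_i\Bigr)\Bigr|\ge(1-16d\,r^2x^{-1/8})\,M
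\qquad\mbox{on }\mathbb A.
\end{equation}

{\it Step 3: probability of $\mathbb A$.} Let $\tilde\Pb$ be the law under which
$\Pi_0$ is a Poisson process with mean measure $f\1_\cA\,\mu$. Under $\tilde\Pb$
the vector $Z_0$ has mean $z(f)$, and $\ell(Z_0)$ has variance
$\int_\cA\ell^2f\dd\mu$.

Let the functional $\ell$ have dual norm one. Then $|\ell|\le1/T$ on $\cA$, and
the oscillation of $\ell$ on $\cC_{\kappa+T}$ is at most one. We claim that
\begin{equation}\label{18}
\sigma^2:=\int_\cA\ell^2\dd\mu\le\frac1T,\qquad
\int_\cA|\ell|\,(f-1)_+\dd\mu\le1.
\end{equation}
If the first inequality fails, then $\theta=\sigma^{-2}<T$, and the functions
$1\pm\theta\ell$ are positive on $\cA$. Since $\Phi(1+a)\le a^2$, we have
$H(1\pm\theta\ell)\le\theta^2\sigma^2<T$. The values of $\ell$ at the two points
$z(1\pm\theta\ell)$ differ by $2\theta\sigma^2=2$, which is impossible. For the
second inequality take $f_\pm=1+(f-1)_+\1_{\{\pm\ell>0\}}$. Then
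$H(f_\pm)\le H(f)$, and the integral equals $\ell(z(f_+)-z(f_-))\le1$.

By \eqref{18}, $\int_\cA\ell^2f\dd\mu\le2/T$. Auerbach's lemma provides at most
$d$ functionals $\ell_i$ of dual norm one such that $\|w\|\le\sum_i|\ell_i(w)|$ on
the span of $\cA$. Therefore
\[
\tilde\Ex\|Z_0-z(f)\|^2\le\frac{2d^2}T,\qquad
\tilde\Pb(\mathbb A)\ge1-x^{-1/4}.
\]

The relative entropy of the Poisson law with mean measure $f_1\mu$ with respect
to the one with mean measure $f_0\mu$ equals
$\int(f_1\ln(f_1/f_0)-f_1+f_0)\dd\mu$. Denote by $I$ its value for
$f_1=f\1_\cA$ and $f_0=1-\chi$. We have $-\ln(1-\chi)\le2\chi$, and
$f\le\Phi(f)+2$ by \eqref{6}. Hence
\[
I\le H(f)+2\int_\cA f\chi\dd\mu+\mu(\cA^c)\le H(f)+\frac{2H(f)}N+5
\le\kappa+T+7.
\]
The entropy inequality $\tilde\Pb(\mathbb A)\ln(1/\Pb(\mathbb A))\le I+\ln2$ now
yields
\begin{equation}\label{19}
-\ln\Pb(\mathbb A)\le\frac{\kappa+T+8}{1-x^{-1/4}}\le\kappa+2x^{3/4}.
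\end{equation}

{\it Step 4: replacement of the points $y_i$ by true jumps.} On the event that
each of $\Pi_1,\ldots,\Pi_J$ has exactly one point, these points
$v_1,\ldots,v_J$ are distributed according to the measure
$\exp(-\int\chi\dd\mu)\prod_i\mu^{(i)}({\rm d}v_i)$, and $U_n=Z_0+\sum_iv_i$. For
given $Z_0,v_1,\ldots,v_{i-1}$ consider the polynomial
\[
P_i(v)=P(Z_0+v_1+\ldots+v_{i-1}+v+y_{i+1}+\ldots+y_J).
\]
By Lemma \ref{L1}(ii), the set of those $v_i$ for which
$|P_i(v_i)|\ge q^2|P_i(y_i)|$ has $\mu^{(i)}$-measure at least $t_i/(2JN)$. Note
that $P_i(v_i)=P_{i+1}(y_{i+1})$. Integrating successively over
$v_J,\ldots,v_1$, we obtain
\[
\Pb\Bigl(|P(U_n)|\ge q^{2J}\Bigl|P\Bigl(Z_0+\sum_{i\le J}y_i\Bigr)\Bigr|
\ \Big|\ \Pi_0\Bigr)\ge e^{-1}\prod_{i\le J}\frac{t_i}{2JN}.
\]
We combine this with \eqref{16}, \eqref{17}, \eqref{19} and the bound
$2JN\le x^{5d}$. With probability at least
\[
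\exp\bigl(-x-3x^{3/4}-1-10d\,x^{3/4}\ln x\bigr)\ge e^{-x-\omega(x)}
\]
we have $|P(U_n)|\ge q^{2J}(1-16d\,r^2x^{-1/8})M$. By \eqref{15}, the last
quantity is at least
\[
\Bigl(1-4x^{-1/4}-16d\,r^2x^{-1/8}-\frac{8r^2+1}x\Bigr)\max_{\cD_n(x)}|P|
\ge\bigl(1-\varepsilon(x)\bigr)\max_{\cD_n(x)}|P|.
\]
The lemma is proved. \qed

\subsection{End of the proof of Theorem \ref{T1}}

On $\BB$ we have $|U_n|\le\delta_0$, so
$\Delta_{n,k}=|R_k(U_n)|\le\rho_{n,k}(x)$. This gives \eqref{8} with
$\phi_n=\check\vartheta_n-\vartheta_0$, and \eqref{9} is Lemma \ref{L2}.

For (b) we can suppose that $\varepsilon(x)<1$. Choose $u^*\in\cD_n(x)$ and a unit
vector $w$ with $\langle w,R_k(u^*)\rangle=\rho_{n,k}(x)$, and put
$P=\sum_{k<l\le r}\langle w,\psi_l\rangle$. By \eqref{3},
\[
|\langle w,R_k(u)\rangle-P(u)|\le C_r\delta^{r+1},\qquad |u|\le\delta.
\]
Hence the event in \eqref{10} contains the intersection of the event in Lemma
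\ref{L3} with $\{|U_n|\le\delta\}$. For $x'=x+4\omega(x)$ we have
$\omega(x')\le2\omega(x)$. Lemma \ref{L2}, applied with $x'$, gives
\[
\Pb(|U_n|>\delta)\le e^{-x-2\omega(x)}\le\frac12\,e^{-x-\omega(x)},
\]
and \eqref{10} follows. \qed

The restriction $\delta_n(x)\le\delta_0$ is natural for a local expansion. If it
fails, then Lemma \ref{L3} with $r=1$ shows that $|U_n|\ge\delta_0/2$ with
probability at least $e^{-x-\omega(x)}$.

\section{Order of the remainder}

We now evaluate $\rho_{n,k}(x)$. Denote (with $\sup\emptyset=0$)
\[
h=\sup_{y\in\cA}|y|,\qquad
b=\sup\Bigl\{\sum_i|y_i|:\ \sum_ic(y_i)\le x\Bigr\},\qquad
\sigma_\ell^2=\int_\cA\ell^2\dd\mu.
\]
If $\int_\cT|g(t)|^2\lambda(\vartheta_0,t)\dd t<\infty$, we also put
\[
\Sigma=\int_\cT g(t)g(t)^\top\lambda(\vartheta_0,t)\dd t,\qquad
\cE=\{\Sigma^{1/2}w:\ |w|\le1\},\qquad
\gamma_k=\max_{u\in\cE}|\psi_{k+1}(u)|.
\]

\begin{lemma}\label{L4}
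For every linear functional $\ell$ of Euclidean norm one,
\begin{equation}\label{20}
\max_{\cD_n(x)}\ell-b\le\max_{\cC_x+\cW}\ell
\le\Bigl(1+\frac2x\Bigr)\Bigl(\sigma_\ell\sqrt{2x}+\frac{xh}3\Bigr)
+\int_{\cA^c}|v|\dd\mu.
\end{equation}
Suppose that $\vartheta_0$ is fixed, $\Sigma$ is finite, $x=x_n\to\infty$,
$x=o(n)$ and $xh+b=o(\sqrt{x/n})$. Then $\sqrt{n/(2x)}\,\cD_n(x)\to\cE$ in the
Hausdorff metric, and
\begin{equation}\label{21}
\rho_{n,k}(x)=(\gamma_k+o(1))\,(2x/n)^{\frac{k+1}2}.
\end{equation}
\end{lemma}

{\bf Proof.} Let $H(f)\le\kappa$, $\theta>0$ and $\theta h<3$. By \eqref{6},
\[
\theta\,\ell(z(f)-z(1))\le\kappa+\int_\cA(e^{\theta\ell}-1-\theta\ell)\dd\mu
\le\kappa+\frac{\theta^2\sigma_\ell^2}{2(1-\theta h/3)}.
\]
Optimization in $\theta$ gives
$\ell(z(f)-z(1))\le\sigma_\ell\sqrt{2\kappa}+\kappa h/3$. We apply this with
$\kappa=x$, and also with $\kappa=1$ and $\pm\ell$. Since
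$z(1)=-\int_{\cA^c}v\dd\mu$, we obtain \eqref{20}.

Now let $\Sigma$ be finite. Since $\mu(\cA^c)\le1$, the set of those $t$ for
which $0\ne g(t)/n\notin\cA$ has measure at most $1/n$ with respect to
$\lambda(\vartheta_0,t)\dd t$. The absolute continuity of the integral and the
Cauchy--Schwarz inequality give
\[
n\int_\cA vv^\top\dd\mu\to\Sigma,\qquad \int_{\cA^c}|v|\dd\mu=o(n^{-1/2}).
\]
So, by \eqref{20}, the set $\sqrt{n/(2x)}\,\cD_n(x)$ lies in an
$o(1)$-neighborhood of $\cE$. Conversely, let $w^\top\Sigma w<1$ and
$f(v)=1+\sqrt{2xn}\,\langle w,v\rangle$. Then $f\to1$ uniformly on $\cA$, and
\[
H(f)=x\,(w^\top\Sigma w+o(1)),\qquad z(f)=\sqrt{2x/n}\,(\Sigma w+o(1)).
\]
Thus $z(f)\in\cD_n(x)$ for large $n$. Such points $\Sigma w$ are dense in $\cE$,
and the convergence follows. Finally, \eqref{21} holds because
$R_k(u)=\psi_{k+1}(u)+o(|u|^{k+1})$. \qed

The next theorem shows that Theorem \ref{T1} contains \eqref{2}, and gives the
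exact form of \eqref{2} for light tails. In these cases a ball or an ellipsoid is
sufficient, and the rates agree with the classical ones for sums
\cite{FN71}, \cite{BG78}, \cite{Na69}.

\begin{theorem}\label{T2}
Let the conditions $\mathcal M$ hold, $1\le k\le r$ and $Q>0$.

{\rm(a)} Suppose that
\[
A=\sup_{\vartheta\in\KK}\int_\cT\bigl(|g(t)|+|g(t)|^s\bigr)
\lambda(\vartheta,t)\dd t<\infty\quad\mbox{for some}\quad
s>\frac{4(k+1)(Q+1)}{2k+3}.
\]
Then \eqref{2} holds for all $n$, uniformly in $\vartheta_0\in\KK$. In
particular, $s=2Q+2$ is sufficient for every $k$.

In {\rm(b)} and {\rm(c)} the value $\vartheta_0$ is fixed, $r\ge k+1$ and
$\gamma_k>0$.

{\rm(b)} If $\int_\cT|g(t)|^s\lambda(\vartheta_0,t)\dd t<\infty$ for some
$s>2Q+2$, then
\[
\Pb\Bigl(\Delta_{n,k}>\gamma_k\Bigl(\frac{2Q\ln n}n\Bigr)^{\frac{k+1}2}\Bigr)
=n^{-Q+o(1)}.
\]

{\rm(c)} If $\int_\cT|g(t)|e^{|g(t)|^\beta}\lambda(\vartheta_0,t)\dd t<\infty$ for
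some $\beta>2/(2k+3)$, then
\[
\ln\Pb\bigl(\Delta_{n,k}>n^{-\frac k2-\frac14}\bigr)\sim
-\frac12\,\gamma_k^{-\frac2{k+1}}\,n^{\frac1{2k+2}}.
\]
\end{theorem}

{\bf Proof.} (a) We have $\int|v|^s\dd\mu\le An^{1-s}$. By \eqref{5}, the
inequality $c(y)\le t$ implies
\begin{equation}\label{22}
|y|\le h_t:=2\,(Ae^tn^{1-s})^{1/s}.
\end{equation}
Hence $h\le h_x$ and $b\le xh_x$. H\"older's inequality gives
$\int_{\cA^c}|v|\dd\mu\le h_x$. Further, $\sigma_\ell^2\le A/n$ if $s\ge2$, and
$\sigma_\ell^2\le h^{2-s}An^{1-s}\le h_x^2$ if $s<2$. By \eqref{20},
\[
\delta_n(x)\le C\bigl(\sqrt{x/n}+xh_x\bigr).
\]
Take $x=Q'\ln n$, where $Q'>Q$ and $(Q'+1)/s<(2k+3)/(4k+4)$. Then
$\delta_n(x)=o(n^{-(2k+1)/(4k+4)})$ uniformly on $\KK$. For $n\ge n_0$ the bounds
\eqref{3} and \eqref{9} give $\rho_{n,k}(x)\le n^{-k/2-1/4}$ and
$\Pb(\BB^c)\le n^{-Q}$. For $n<n_0$ we take the empty good set, and we put
$C=n_0^Q$ in \eqref{2}.

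(b), (c) Put $x_n^*=Q\ln n$ in case (b), and
$x_n^*=\frac12\gamma_k^{-2/(k+1)}n^{1/(2k+2)}$ in case (c). In both cases the
threshold for $\Delta_{n,k}$ equals $\gamma_k(2x_n^*/n)^{(k+1)/2}$. Let
$x\sim ax_n^*$, where $a$ is close to one. We check that $xh+b=o(\sqrt{x/n})$.

In case (b) this follows from \eqref{22}, because $(aQ+1)/s<1/2$. In case (c) we
can suppose that $\beta\le1$. By \eqref{5},
$(n|y|)^\beta\le C(c(y)+\ln n)\le C'c(y)$. Therefore $nb\le Cx^{1/\beta}$ and
$nxh\le Cx^{1+1/(4\beta)}$. Both exponents are less than $k+3/2$, while
$\sqrt{xn}$ is of order $x^{k+3/2}$.

So \eqref{21} holds, and in \eqref{10} we have $\delta=O(\sqrt{x/n})$ and
$\delta^{r+1}=o(\rho_{n,k}(x))$. We apply Theorem \ref{T1}(a) with $a<1$ and
Theorem \ref{T1}(b) with $a>1$, and then let $a\to1$. \qed

{\bf Examples 1 and 2} (continued). In Example 1 the function $g$ is bounded.
For $\vartheta_0=\pi/3$ we have $\Sigma=3/2$, $\psi_2(u)=2\sqrt3\,u^2$ and
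$\gamma_1=3\sqrt3$. Hence
\[
\ln\Pb(\Delta_{n,1}>n^{-3/4})\sim-\frac{n^{1/4}}{6\sqrt3}.
\]
In Example 2 the condition of Theorem \ref{T2}(c) holds for every $k$, with any
$\beta\in(2/5,1/2)$. Also $\gamma_k>0$, because $\Sigma$ is non degenerate and no
derivative of $G$ in $y_2$ vanishes.

{\bf Example 3} (continued). For heavy tails the set $\cD_n(x)$ in this model is
far from an ellipsoid. We take $k=1$ and $r=2$, so that $C_r=0$, and we denote
$\bar F(z)=\int_z^\infty\varphi(t)\dd t$. The measure $\mu$ is concentrated on the
two positive half-axes. The polynomial $v_1v_2$ shows that $c(y)=\infty$ outside
the axes. On the axes the polynomials $v_1$ and $v_2$ give
\begin{equation}\label{23}
c(y)\ge-\ln\bigl(2n\bar F(qn|y|)\bigr).
\end{equation}
By Lemma \ref{L1}(i), for every $z>0$ each positive half-axis contains a point
$y$ with
\begin{equation}\label{24}
n|y|\ge z,\qquad c(y)\le\max\Bigl\{L,\ \ln\frac{4N}{n\bar F(z)}\Bigr\}.
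\end{equation}

{\it Power tails.} Let $\bar F(z)=z^{-\alpha+o(1)}$ with $\alpha>2$, and let
$x\sim Q\ln n$, where $\alpha/2<Q+1<\alpha$. By \eqref{22} with $t=L$ and
$2<s<\alpha$, we have $xh=o(n^{-1/2})$. So, by \eqref{20}, the set $\cC_x+\cW$
lies in a ball of radius $n^{-1/2+o(1)}$.

There are at most $x$ separate jumps in \eqref{7}. By \eqref{23}, a jump of
length $n^{t-1}$ with $t\ge1/2$ costs at least $((\alpha-o(1))t-1)\ln n$. One such
jump has $t\le(Q+1)/\alpha+o(1)$. If there are such jumps on both axes, their
exponents satisfy $t_1+t_2\le(Q+2)/\alpha+o(1)$, and
$(Q+2)/\alpha<(Q+1)/\alpha+1/2$. This proves the upper bounds in
\[
\delta_n(x)=n^{\frac{Q+1}\alpha-1+o(1)},\qquad
\rho_{n,1}(x)=n^{\frac{Q+1}\alpha-\frac32+o(1)}.
\]
For the lower bounds take one jump \eqref{24} of cost at most $x-1$ on the first
axis. Add to it one of the points $z(1\pm a\sqrt n\,v_2)\in\cC_1$, where $a>0$ is
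small. At least one of these points has second coordinate of order $n^{-1/2}$.
Theorem \ref{T1}, with $Q$ on both sides of $3\alpha/4-1$, now gives
\[
\Pb(\Delta_{n,1}>n^{-3/4})=n^{1-\frac{3\alpha}4+o(1)}.
\]
In comparison, a ball on which $|u_1u_2|\le n^{-3/4}$ has radius $O(n^{-3/8})$.
By Lemma \ref{L3}, applied to $P(u)=u_1-{\rm const}$, the vector $U_n$ leaves such
a ball with probability at least $n^{1-5\alpha/8+o(1)}$. Thus good sets defined
by the norm lose the factor $n^{\alpha/8+o(1)}$.

{\it Weibull tails.} Let $\ln\bar F(z)\sim-z^\beta$ with $0<\beta<2/5$. Then all
moments are finite, as in \cite{CDDK20}. Take $x\sim an^{5\beta/8}$ with $a>0$. By
\eqref{23} and the bound $c\ge L$, we have $c(y)\ge(1-o(1))(n|y|)^\beta$ uniformly
in $y$. Hence $h=O(n^{-27/32})$, and by \eqref{20} the set $\cC_x+\cW$ lies in a
ball of radius $o(n^{-3/8})$. Since $z^\beta$ is subadditive, the sum $w$ of the
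separate jumps satisfies
\[
|nw_1|^\beta+|nw_2|^\beta\le(1+o(1))\,x.
\]
The maximum of $|w_1w_2|$ on this non convex set is reached asymptotically by two
jumps \eqref{24}, one on each axis. Therefore
$\rho_{n,1}(x)\sim(a/2)^{2/\beta}n^{-3/4}$, and Theorem \ref{T1} gives
\[
\ln\Pb(\Delta_{n,1}>n^{-3/4})\sim-2\,n^{5\beta/8}.
\]
Here the exponent is determined by a pair of large jumps, although the tails are
regular.

\section{Discussion}

Lemmas \ref{L2} and \ref{L3} do not involve the function $G$. Therefore the same
set $\cD_n(x)$ serves every smooth function of $\bar m_n$, and $\cT$ can be
replaced by a spatial domain. The proof of Theorem \ref{T1} also remains valid if
the Taylor polynomial is replaced by any other polynomial of degree at most $r$.
In this way the search for the best polynomial expansion at a given confidence
level is reduced to a problem of uniform approximation of $G$ on
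$m_0+\cD_n(x)$.

We did not optimize $x_0$, $\omega(x)$ and $\varepsilon(x)$. They are uniform over
all models and sample sizes, but they are too large for numerical work with
moderate $x$, and their true orders remain open. We also do not know how far the
term $2C_r\delta^{r+1}$ in \eqref{10} can be reduced when $m$ has only finitely
many derivatives. The expansions of the moments and of the distribution function
given in \cite{CDDK20} were not considered here.

\begin{thebibliography}{99}

\bibitem{AL12} Adamczak, R. and Lata{\l}a, R. (2012) Tail and moment estimates
for chaoses generated by symmetric random variables with logarithmically concave
tails. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 1103--1136.

\bibitem{AK08} Awerbuch, B. and Kleinberg, R. (2008) Online linear optimization
and adaptive routing. {\it J. Comput. System Sci.}, 74, 97--114.

\bibitem{Ba14} Barvinok, A. (2014) Thrifty approximations of convex bodies by
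polytopes. {\it Int. Math. Res. Not.}, no. 16, 4341--4356.

\bibitem{BG78} Bhattacharya, R.N. and Ghosh, J.K. (1978) On the validity of the
formal Edgeworth expansion. {\it Ann. Statist.}, 6, 434--451.

\bibitem{BKLP20} Brosset, F., Klein, T., Lagnoux, A. and Petit, P. (2020) Large
deviations at the transition for sums of Weibull-like random variables.
arXiv:2007.08164.

\bibitem{Bu77} Burnashev, M.V. (1977) Asymptotic expansions of estimates of a
signal parameter in Gaussian white noise. {\it Math. USSR Sbornik}, 33, 159--184.

\bibitem{Bu82} Burnashev, M.V. (1982) Investigation of second order properties of
statistical estimators in a scheme of independent observations. {\it Math. USSR
Izvestiya}, 18, 439--467.

\bibitem{CDDK20} Chernoyarov, O.V., Dabye, A.S., Diop, F.N. and Kutoyants, Yu.A.
(2020) On non asymptotic expansion of the MME in the case of Poisson
observations. arXiv:2010.07612.

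\bibitem{Ch73} Chibisov, D.M. (1973) An asymptotic expansion for a class of
estimators containing maximum likelihood estimators. {\it Theory Probab. Appl.},
18, 295--303.

\bibitem{DGK18} Dabye, A.S., Gounoung, A.A. and Kutoyants, Yu.A. (2018) Method of
moments estimators and multi-step MLE for Poisson processes. arXiv:1806.06378.

\bibitem{FN71} Fuk, D.Kh. and Nagaev, S.V. (1971) Probability inequalities for
sums of independent random variables. {\it Theory Probab. Appl.}, 16, 643--660.

\bibitem{GZ11} Gao, F. and Zhao, X. (2011) Delta method in large deviations and
moderate deviations for estimators. {\it Ann. Statist.}, 39, 1211--1240.

\bibitem{HK97} Hahn, M.G. and Klass, M.J. (1997) Approximation of partial sums of
arbitrary i.i.d.\ random variables and the precision of the usual exponential
upper bound. {\it Ann. Probab.}, 25, 1451--1470.

\bibitem{HM01} Hitczenko, P. and Montgomery-Smith, S. (2001) Measuring the
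magnitude of sums of independent random variables. {\it Ann. Probab.}, 29,
447--466.

\bibitem{KN07} Klass, M.J. and Nowicki, K. (2007) Uniformly accurate quantile
bounds via the truncated moment generating function: the symmetric case. {\it
Electron. J. Probab.}, 12, 1276--1298.

\bibitem{KL15} Kolesko, K. and Lata{\l}a, R. (2015) Moment estimates for chaoses
generated by symmetric random variables with logarithmically convex tails. {\it
Statist. Probab. Lett.}, 107, 210--214.

\bibitem{Ku98} Kutoyants, Yu.A. (1998) {\it Statistical Inference for Spatial
Poisson Processes}. Springer, New York.

\bibitem{La06} Lata{\l}a, R. (2006) Estimates of moments and tails of Gaussian
chaoses. {\it Ann. Probab.}, 34, 2315--2331.

\bibitem{Na69} Nagaev, A.V. (1969) Integral limit theorems taking large
deviations into account when Cram\'er's condition does not hold. I. {\it Theory
Probab. Appl.}, 14, 51--64.

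\bibitem{ST23} Schulte, M. and Th\"ale, C. (2023) Moderate deviations on Poisson
chaos. arXiv:2304.00876.

\bibitem{Tu75} Tukey, J.W. (1975) Mathematics and the picturing of data. {\it
Proc. International Congress of Mathematicians (Vancouver, 1974)}, vol. 2,
523--531.

\bibitem{VX12} Varadarajan, K. and Xiao, X. (2012) A near-linear algorithm for
projective clustering integer points. {\it Proc. 23rd ACM--SIAM Symposium on
Discrete Algorithms}, 1329--1342.

\end{thebibliography}

\end{document}
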